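\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[prop]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On a Simple Proof of the Maximal Update Parameterization\\
for Second-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order optimization of wide neural networks requires the initialization, learning rates and damping terms to be scaled with the width. Ishikawa and Karakida identified the scales that give the maximal update parameterization ($\mu$P) for K-FAC and Shampoo. In this study, we give a short, self-contained proof of their result. A damping term of the order of the largest eigenvalue makes the preconditioner a scalar up to constant factors. One chain of inequalities then determines the size of the update for both optimizers, all layers and any fixed batch size. The required scales at initialization follow from the law of large numbers in a forward pass. The proof needs neither the push-through identity nor Tensor Programs.
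\end{abstract}

\section{Introduction}

K-FAC \citep{martens2015} and Shampoo \citep{gupta2018} speed up training by multiplying the gradient of each weight matrix by two preconditioners. Their hyperparameters (HPs) are expensive to tune on large models, so one would like to know in advance how they should depend on the width.

For first-order methods, the maximal update parameterization ($\mu$P) of \citet{yang2021} answers this question. \citet[Proposition 4.1]{ishikawa2024} extended it to K-FAC and Shampoo. Their derivation uses push-through identities to express each update by Gram matrices of the batch, and takes the limits of these matrices from Tensor Programs \citep{yang2020}. It goes through the two optimizers and three types of layer in turn, with a series expansion for the fractional powers of Shampoo.

How much must one know about a preconditioner to find its scaling? In this work, we show that the order of the largest eigenvalue is enough. Our contributions are as follows:
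\begin{itemize}
\item We reduce both optimizers to gradient descent with an effective learning rate. Pairing the update with the gradient gives matching upper and lower bounds, so the preconditioned update is never computed (in Sections \ref{sec:main} and \ref{sec:first}).
\item We obtain the sizes of the backward signals from a forward pass, using the fact that a matrix and its transpose have the same singular values (in Section \ref{sec:init}).
\item We make explicit the non-degeneracy of the batch that the result requires, and show that the conclusion fails for every batch without it (in Section \ref{sec:nondeg}).
\end{itemize}
Thus, the known parameterization follows from two elementary lemmas. Appendix \ref{sec:proof} is the whole proof. Appendix \ref{sec:ext} contains consequences and variants, none of which the proof uses.

\section{Related Work}

\noindent{\bf Feature learning:}
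\citet{yang2023} recover $\mu$P from spectral norms, assuming for the lower bounds that different samples and layers do not cancel. \citet{chizat2024} show for gradient descent that the inner product of the backward signal and the feature velocity equals the loss decrease due to the preceding layers. We borrow this pairing and apply it to preconditioned updates. The kernels below are the usual ones \citep{lee2018,jacot2018}, and their convergence is known \citep{yang2020}. Our proof of the part we need uses a Gaussian probe, as in trace estimation \citep{girard1989}. \citet{he2020} used such a Jacobian-vector product to sample functions with tangent-kernel covariance.

\medskip
\noindent{\bf Second-order optimization:}
The shortest derivation we know is that of \citet{qiu2025}. For one sample, the gradient has rank one and the Shampoo preconditioners act on it as scalars, so the exponents follow in a few lines from the standard signal scales. For larger batches they give a further construction within Tensor Programs. \citet{gupta2026} treat linear networks with one sample and pass to the general case under non-cancellation assumptions. \citet{zheng2026} reduce a simplified Shampoo to Muon and match the damping to the spectral norm. Our argument keeps the brevity of the rank-one calculation at every batch size, covers K-FAC in the same lines, and proves both the signal scales and the lower bounds.

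That a well-conditioned preconditioner keeps the step aligned with the gradient is classical \citep[Chapter 3]{nocedal2006}. \citet{ishikawa2024} note that a dominant damping term turns the method into a first-order one. The observation used here is that, as far as orders are concerned, this already happens at their balanced damping.

\section{Preliminaries}

Fix a depth $L\ge2$, inputs $h_0=(x_1,\dots,x_n)$ and targets $y\in\R^n$. With one column per sample, the network is
\begin{equation}
u_l=W_lh_{l-1}+\beta_l\one^\top,\quad h_l=\phi(u_l)\quad(1\le l<L),\qquad f^\top=W_Lh_{L-1}.
\end{equation}
The hidden width $M$ tends to infinity. We put $m_0=m_L=1$ and $m_l=M$ otherwise. The activation $\phi$ is non-constant and differentiable, with $\phi$ and $\phi'$ polynomially bounded. The loss is $\mathcal L=\|f-y\|^2/n$; other losses and trained biases are covered in Section \ref{sec:other}. Let $\chi=\nabla_f\mathcal L$, and let $\delta_l$ have columns $\delta_{l,i}=\nabla_{u_{l,i}}f_i$, with $\delta_L=\one^\top$. Then
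\begin{equation}
G_l:=\nabla_{W_l}\mathcal L=D_lh_{l-1}^\top,\qquad D_l:=\delta_l\diag(\chi).
\end{equation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the entrywise product. The relation $s\lesssim t$ means that almost surely $s\le Ct$ for all large $M$, with $C$ non-random, and $s\asymp t$ means $s\lesssim t\lesssim s$. A signal in layer $l$ is $\Theta(1)$ if its norm is $\asymp\sqrt{m_l}$.

\subsection{Second-order updates}

The first step is $\Delta W_l=\eta'\dot W_l$, where
\begin{equation}
\dot W_l=-M^{-c_l}(X_l+\rho_{X_l}I)^{-p}\,G_l\,(Y_l+\rho_{Y_l}I)^{-q}
\label{eq:update}
\end{equation}
is evaluated at initialization on the given batch. Each damping term is $\rho_X=\rho_X'M^{-d_X}$, with any constant $\rho_X'>0$. Matrices are indexed by the layer that they precondition.

\medskip
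\noindent{\bf K-FAC:} Here $X_l=B_l=\delta_l\delta_l^\top/n$, $Y_l=A_l=h_{l-1}h_{l-1}^\top/n$ and $(p,q)=(e_B,e_A)$.

\medskip
\noindent{\bf Shampoo:} Here $X_l=L_l=G_lG_l^\top$, $Y_l=R_l=G_l^\top G_l$ and $p=q=e/2$. We also allow the version that sums these products over the per-sample gradients $G_l^{(i)}=\chi_i\delta_{l,i}h_{l-1,i}^\top$.

\medskip
The exponents may be any nonnegative numbers. The usual ones are $e_A=e_B=1$ and $e=1/2$. Following \citet{ishikawa2024}, we call the update \emph{valid} if $\rho_X\asymp\|X\|_2$ for every $X\in\{X_l,Y_l\}$.

\subsection{ABC-parameterization}

All parameters are initially independent. The entries of $W_l$ are $\N(0,\sigma^2M^{-2b_l})$ with $\sigma>0$, and those of $\beta_l$ are $\N(0,\sigma_\beta^2)$ with $\sigma_\beta\ge0$. There are no weight multipliers ($a_l=0$). A dot denotes $\partial_{\eta'}$ at $\eta'=0$. The requirements of $\mu$P are
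\begin{align}
&W_lh_{l-1}=\Theta(1)\quad(l<L),\qquad b_L>1/2,\tag{C0}\\
&\dot W_lh_{l-1}=\Theta(1)\quad(l\le L),\tag{C1}\\
&W_L\dot h_{L-1}=\Theta(1).\tag{C2}
\end{align}
(C0) expresses the assumptions of \citet{ishikawa2024} on the initialization. (C1) and (C2) are their Conditions A.1$'$ and A.2$'$: every layer is updated maximally, and the output layer is initialized maximally.

\section{Scaling of HPs from an Effective Learning Rate}

\subsection{$\mu$P for K-FAC and Shampoo}
\label{sec:main}

Starting from $K_0=h_0^\top h_0$, let $U_l\sim\N(0,\sigma^2K_{l-1}+\sigma_\beta^2\one\one^\top)$ and
\[
K_l=\E\,\phi(U_l)\phi(U_l)^\top,\qquad K_l'=\E\,\phi'(U_l)\phi'(U_l)^\top,\qquad T_l=K_{l-1}\circ K_l'\circ\dots\circ K_{L-1}',
\]
where $T_L=K_{L-1}$. The next assumption says that the samples do not cancel in the limiting gradient of any layer. It is tacit in the original statement and cannot be weakened (Section \ref{sec:nondeg}).

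\begin{ass}\label{ass}
$y^\top T_ly>0$ for $l=1,\dots,L$.
\end{ass}

\begin{prop}[\citealp{ishikawa2024}]\label{prop}
Under Assumption \ref{ass}, the first step of K-FAC or Shampoo is valid and satisfies {\rm(C0)--(C2)} if and only if the damping exponents are
\begin{equation}
d_{A_l}=\begin{cases}0&l=1\\-1&l>1,\end{cases}\qquad
d_{B_l}=\begin{cases}1&l<L\\0&l=L,\end{cases}\qquad
d_{L_l}=d_{R_l}=\begin{cases}1&l=1\\0&1<l<L\\-1&l=L,\end{cases}
\label{eq:d}
\end{equation}
and the initialization and learning rates have exponents
\begin{equation}
b_l=\begin{cases}0&l=1\\1/2&1<l<L\\1&l=L,\end{cases}\qquad
c_l=\begin{cases}e_B-1&l=1\\e_B-e_A&1<l<L\\1-e_A&l=L.\end{cases}
\label{eq:bc}
\end{equation}
For Shampoo, read $e_A=e_B=e$.
\end{prop}

\noindent{\it Outline of derivation.}
The complete proof is in Appendix \ref{sec:proof}. Validity gives $\rho_XI\preceq X+\rho_XI\preceq C\rho_XI$. Hence the linear map applied to $-G_l$ in Eq.~(\ref{eq:update}) has all its eigenvalues of the order of the \emph{effective learning rate}
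\begin{equation}
\tau_l=M^{-c_l}\rho_{X_l}^{-p}\rho_{Y_l}^{-q}.
\label{eq:tau}
\end{equation}
Any positive definite map with this property has the $\mu$P of gradient descent, namely $b_L=1$ and $\tau_l\asymp m_l/m_{l-1}$. The valid damping is read off from a trace, and solving Eq.~(\ref{eq:tau}) for $M^{-c_l}$ gives Table \ref{tab}.

\begin{table}[h]
\centering
\caption{\textbf{All three methods have the effective learning rate $m_l/m_{l-1}$.}}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
&$\rho_{X_l}$&$\rho_{Y_l}$&$M^{-c_l}$\\
\midrule
Gradient descent&--&--&$m_l/m_{l-1}$\\
K-FAC&$1/m_l$&$m_{l-1}$&$m_l^{1-e_B}/m_{l-1}^{1-e_A}$\\
Shampoo&$m_{l-1}/m_l$&$m_{l-1}/m_l$&$(m_l/m_{l-1})^{1-e}$\\
\bottomrule
\end{tabular}
\end{table}

Under this parameterization every hidden layer learns features, in the sense that $\dot h_l=\Theta(1)$ (Section \ref{sec:features}). For activations such as tanh and GELU, the same orders hold for a small step size that is independent of the width (Section \ref{sec:finite}).

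\subsection{Justification of the assumption}
\label{sec:nondeg}

Suppose that $y^\top T_ly=0$, and use the exponents (\ref{eq:d}) and (\ref{eq:bc}). The limits in Section \ref{sec:init} do not depend on Assumption \ref{ass}, and they give $\|G_l\|=o(\sqrt{m_{l-1}/m_l})$. Then $\|\dot W_lh_{l-1}\|\le\tau_l\|G_l\|\|h_{l-1}\|=o(\sqrt{m_l})$, so (C1) fails. An example is one input repeated with two opposite targets. Thus, the assumption removes exactly the batches for which the conclusion is false.

Such batches are exceptional. If some $x_i\ne0$, induction shows that the $i$th diagonal entries of all $K_l$ and $K_l'$ are positive. Each $T_l$ is then nonzero and positive semidefinite, so the excluded targets lie in at most $L$ proper subspaces of $\R^n$.

\section{Conclusion}

We proved the $\mu$P of K-FAC and Shampoo by comparing them with gradient descent. The optimizer enters only through its exponents and the traces of its two curvature matrices.

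\paragraph{Limitation and future direction.}
Like the original result, Proposition \ref{prop} concerns the first step at fixed depth and batch size. The comparison with gradient descent is deterministic, so it would apply at any later step where the scales (\ref{eq:scales}) and validity persist and the error stays bounded. We have not proved that they do.

\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\noindent{\LARGE Appendices}

\section{Derivation of $\mu$P}
\label{sec:proof}

Section \ref{sec:init} finds the scales at initialization, which do not involve the optimizer. Section \ref{sec:first} treats any update that is comparable to gradient descent, and Section \ref{sec:second} applies it to K-FAC and Shampoo.

\subsection{Scales at initialization}
\label{sec:init}

For a constant $\xi$, write $\xi_M\to\xi$ if $\sum_M\Pr(\|\xi_M-\xi\|>\varepsilon)<\infty$ for every $\varepsilon>0$. This depends only on the law of each $\xi_M$, and it implies almost sure convergence by the Borel--Cantelli lemma.

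We use the law of large numbers (LLN) in the following form. If $r_1,\dots,r_M$ are conditionally i.i.d.\ $\N(0,\Sigma_M)$ in a fixed dimension, $\Sigma_M\to\Sigma$, and $\psi$ is continuous and polynomially bounded, then
\[
\frac1M\sum_j\psi(r_j)\to\E_{r\sim\N(0,\Sigma)}\psi(r).
\]
Indeed, the Gaussian mean of $\psi$ is continuous in the covariance. By the fourth moment bound, a deviation of $\varepsilon$ from that mean has probability $O(M^{-2})$, uniformly over bounded covariances.\footnote{Our $\psi$ are products of $\phi$, $\phi'$ and coordinates, and for these $\phi'$ need not be continuous. If a coordinate has positive limiting variance, the densities with nearby variances are dominated by a multiple of one Gaussian density. Approximate $\phi'$ in $L^4$ of that density by a bounded continuous function and use H\"older's inequality. A coordinate of $u_k$ with zero limiting variance is zero at every width, by induction on $k$.}

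\begin{lem}\label{lem:init}
Under Assumption \ref{ass}, {\rm(C0)} holds if and only if $b_1=0$, $b_l=1/2$ for $1<l<L$, and $b_L>1/2$. In that case $\chi\to-2y/n$ and, for every $l$,
\begin{equation}
\|h_{l-1}\|\asymp\sqrt{m_{l-1}},\qquad\|\delta_l\|\asymp\gamma_l/\sqrt{m_l},\qquad\|G_l\|\asymp\|\delta_l\|\,\|h_{l-1}\|,
\label{eq:scales}
\end{equation}
where $\gamma_l=M^{1-b_L}$ for $l<L$ and $\gamma_L=1$.
\end{lem}

\begin{proof}
\textbf{Forward signals.}
Let $l<L$ and suppose $h_{l-1}^\top h_{l-1}/m_{l-1}\to K_{l-1}$, as holds for $l=1$. Given the lower layers, the rows of $M^{b_l}m_{l-1}^{-1/2}W_lh_{l-1}$ are i.i.d.\ Gaussian. Their covariance tends to $\sigma^2K_{l-1}$, which is nonzero because $T_l\ne0$. So $W_lh_{l-1}=\Theta(1)$ exactly when $M^{2b_l}=m_{l-1}$, and then the LLN gives $h_l^\top h_l/M\to K_l$. This proves the equivalence and the first estimate. The entries of $f$ are conditionally Gaussian with variance $O(M^{1-2b_L})$, so $f\to0$ and $\chi\to-2y/n$.

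\textbf{Backward signals.}
Fix $l<L$ and $v\in\R^n$. Let $a$ be either $\one^\top$ or $h_{l-1}/\sqrt{m_{l-1}}$, and let $S=\lim a^\top a$. Perturb $u_l$ in the direction $Za$. The derivative of $h_{L-1}v$ is a linear function $JZ$ of the matrix $Z$, computed by the forward pass
\[
z_l=Za,\qquad z_{k+1}=W_{k+1}(\phi'(u_k)\circ z_k),\qquad JZ=(\phi'(u_{L-1})\circ z_{L-1})\,v.
\]
By the chain rule, $\delta_l\diag(v)a^\top=J^\top W_L^\top$. Now $J$ is independent of $W_L$, and $J$ and $J^\top$ have the same nonzero singular values. Taking $Z$ to be an independent standard Gaussian matrix, we get
\begin{equation}
\|\delta_l\diag(v)a^\top\|\ \overset{\rm law}{=}\ \sigma M^{-b_L}\|JZ\|.
\label{eq:law}
\end{equation}
Given the earlier layers of this pass, the rows of $(u_k,z_k)$ are i.i.d.\ centered Gaussian. Their limiting law is that of an independent pair $(U_k,V_k)$, with
\[
\operatorname{Cov}V_l=S,\qquad\operatorname{Cov}V_{k+1}=\sigma^2K_k'\circ\operatorname{Cov}V_k.
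\]
This is clear for $k=l$. The LLN carries it from $k$ to $k+1$, since the cross-covariance $\E\,\phi(U_k)(\phi'(U_k)\circ V_k)^\top$ vanishes. One more use of the LLN, together with Eq.~(\ref{eq:law}), gives
\begin{equation}
M^{2b_L-1}\|\delta_l\diag(v)a^\top\|^2\to\sigma^{2(L-l)}\,v^\top(S\circ K_l'\circ\dots\circ K_{L-1}')\,v.
\label{eq:limit}
\end{equation}
Take $a=\one^\top$ and sum over the standard basis vectors $v$. The limit is positive because $T_l\ne0$, so $\|\delta_l\|\asymp M^{1/2-b_L}$, which is the second estimate. Next take the other $a$ and $v=y$. Assumption \ref{ass} gives $\|\delta_l\diag(y)h_{l-1}^\top\|\asymp\|\delta_l\|\|h_{l-1}\|$. Both conclusions also hold for $l=L$, where $\delta_L=\one^\top$ and $\|h_{L-1}y\|^2/M\to y^\top T_Ly$. Since $\chi\to-2y/n$, the third estimate follows.
\end{proof}

\subsection{Case of first-order optimization, up to constants}
\label{sec:first}

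\begin{lem}\label{lem:step}
Suppose Assumption \ref{ass} and {\rm(C0)}. Let $\dot W_l=-\mathcal P_lG_l$, where $\mathcal P_l$ is a positive definite operator on matrices whose smallest and largest eigenvalues are both $\asymp\tau_l$. Then {\rm(C1)} and {\rm(C2)} hold if and only if $b_L=1$ and $\tau_l\asymp m_l/m_{l-1}$ for all $l$.
\end{lem}

\begin{proof}
\textbf{On (C1).}
Let $E_l=-\langle G_l,\dot W_l\rangle$ be the rate at which layer $l$ decreases the loss. Since $G_l=D_lh_{l-1}^\top$ and $\|D_l\|\lesssim\|\delta_l\|$,
\begin{equation}
\tau_l\|G_l\|^2\lesssim E_l=-\langle D_l,\dot W_lh_{l-1}\rangle\lesssim\|\delta_l\|\|\dot W_lh_{l-1}\|\lesssim\tau_l\|G_l\|\|\delta_l\|\|h_{l-1}\|.
\label{eq:chain}
\end{equation}
By Eq.~(\ref{eq:scales}) the two ends have the same order, and hence so does every term:
\[
E_l\asymp\gamma_l\,\frac{\|\dot W_lh_{l-1}\|}{\sqrt{m_l}}\asymp\tau_l\gamma_l^2\,\frac{m_{l-1}}{m_l}.
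\]
Thus (C1) says that $E_l\asymp\gamma_l$, or equivalently $\tau_l\gamma_l\asymp m_l/m_{l-1}$.

\textbf{On (C2).}
By the chain rule, $s=W_L\dot h_{L-1}$ has entries $s_i=\sum_{l<L}\langle\delta_{l,i},\dot W_lh_{l-1,i}\rangle$. Therefore
\begin{equation}
\sum_{l<L}E_l=-\sum_i\chi_is_i\lesssim\|s\|\le\sum_{l<L}\|\delta_l\|\|\dot W_lh_{l-1}\|\asymp\sum_{l<L}E_l.
\label{eq:output}
\end{equation}
Under (C1) this gives $\|s\|\asymp M^{1-b_L}$. So (C2) then says that $b_L=1$, that is, $\gamma_l=1$ for all $l$.
\end{proof}

\subsection{Case of second-order optimization}
\label{sec:second}

\begin{proof}[Proof of Proposition \ref{prop}]
The operator in Eq.~(\ref{eq:update}) is symmetric with eigenvalues $M^{-c_l}(\lambda+\rho_{X_l})^{-p}(\lambda'+\rho_{Y_l})^{-q}$, where $0\le\lambda\le\|X_l\|_2$ and $0\le\lambda'\le\|Y_l\|_2$. For a valid update, all of them have the order $\tau_l$ of Eq.~(\ref{eq:tau}). By the two lemmas, a valid update satisfies (C0)--(C2) if and only if the $b_l$ are as in Eq.~(\ref{eq:bc}) and
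\begin{equation}
M^{-c_l}\asymp\frac{m_l}{m_{l-1}}\,\rho_{X_l}^{\,p}\,\rho_{Y_l}^{\,q}.
\label{eq:rule}
\end{equation}
It remains to find the valid damping for these $b_l$. Each curvature matrix is positive semidefinite of rank at most $n$, so its spectral norm has the order of its trace. By Eq.~(\ref{eq:scales}),
\[
\tr A_l\asymp m_{l-1},\qquad\tr B_l\asymp1/m_l,\qquad\tr L_l=\tr R_l\asymp\|G_l\|^2\asymp m_{l-1}/m_l.
\]
For per-sample Shampoo, this uses $\|G_l\|^2/n\le\sum_i\|G_l^{(i)}\|^2\lesssim\|\delta_l\|^2\|h_{l-1}\|^2$. Hence validity is equivalent to Eq.~(\ref{eq:d}). Substituting into Eq.~(\ref{eq:rule}) gives the last column of Table \ref{tab}, whose exponents are the $c_l$ of Eq.~(\ref{eq:bc}).
\end{proof}

\section{Additional Consequences and Extensions}
\label{sec:ext}

In Sections \ref{sec:features} and \ref{sec:finite} we take the parameterization of Proposition \ref{prop}, so that $E_l\asymp1$. We use two standard facts \citep[Proposition 5.34 and Corollary 5.35]{vershynin2012}. A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2\kappa^2)$. An $r\times r'$ standard Gaussian matrix has spectral norm above $\sqrt r+\sqrt{r'}+t$ with probability at most $2\exp(-t^2/2)$. The second fact gives $\|W_l\|_2\lesssim\sqrt{m_l/m_{l-1}}$. Hence $g_l:=\nabla_{h_l}\mathcal L=W_{l+1}^\top D_{l+1}$ satisfies $\|g_l\|\lesssim M^{-1/2}$ for $1\le l<L$.

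\subsection{Feature learning in every layer}
\label{sec:features}

We show that $\dot f=\Theta(1)$ and $\dot h_l=\Theta(1)$ for $1\le l<L$. The first claim is Eq.~(\ref{eq:output}) with $l=L$ included in the sums. The chain rule gives $-\langle g_l,\dot h_l\rangle=\sum_{k\le l}E_k\asymp1$, as in \citet{chizat2024}, so $\|\dot h_l\|\gtrsim\sqrt M$. If $\phi'$ is bounded, the upper bound follows by induction from $\dot h_l=\phi'(u_l)\circ(\dot W_lh_{l-1}+W_l\dot h_{l-1})$.

For unbounded $\phi'$, write $\dot h_{l,i}=\sum_{k\le l}F_k\dot W_kh_{k-1,i}$ with $F_k=\partial h_{l,i}/\partial u_{k,i}$. Up to a constant, $X_k=\Phi\Phi^\top$, where $\Phi$ is $\delta_k$, $G_k$ or $(G_k^{(1)},\dots,G_k^{(n)})$. The matrix $P=(X_k+\rho_{X_k}I)^{-p}$ commutes with $X_k$, so $PX_kP\preceq\|P\|_2^2X_k$ and $\|F_kP\Phi\|\le\|P\|_2\|F_k\Phi\|$. In each of the three cases this yields
\[
\|F_k\dot W_kh_{k-1}\|\lesssim\tau_k\|F_k\delta_k\|\|h_{k-1}\|^2\asymp M\|F_k\delta_k\|.
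\]
Each column of $MF_k\delta_k$ has the form $Nw$, where $w=MW_L^\top\sim\N(0,\sigma^2I)$ is independent of $N$. Here $N$ is a product of square weight matrices, their transposes, and a fixed number $r$ of diagonal matrices with entries $\phi'(u)$. By the LLN, each diagonal factor has Schatten $4r$-norm $\lesssim M^{1/(4r)}$. By H\"older's inequality, $N$ has Schatten $4$-norm $\lesssim M^{1/4}$, so $\|N\|\lesssim\sqrt M$ and $\|N\|_2\lesssim M^{1/4}$. Gaussian concentration now gives $\|Nw\|\lesssim\sqrt M$, as required.

\subsection{A step of finite size}
\label{sec:finite}

Suppose that $\phi'$ is bounded and Lipschitz. We show that, for every small enough fixed $\eta'>0$, the quantities $\Delta W_l(h_{l-1}+\Delta h_{l-1})$, $\Delta h_l$ and $W_L\Delta h_{L-1}$ are all $\Theta(1)$. The constants below do not depend on $\eta'\le1$.

Since $\|\dot W_l\|\lesssim\sqrt{m_l/m_{l-1}}$, induction on $\Delta u_l=W_l\Delta h_{l-1}+\Delta W_l(h_{l-1}+\Delta h_{l-1})$ gives $\|\Delta u_l\|,\|\Delta h_l\|\lesssim\eta'\sqrt{m_l}$. Thus $\Delta W_l(h_{l-1}+\Delta h_{l-1})$ is within $O(\eta'^2\sqrt{m_l})$ of $\eta'\dot W_lh_{l-1}$, which proves the first claim.

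The remainder $\omega_l=\Delta h_l-\phi'(u_l)\circ\Delta u_l$ satisfies $|\omega_l|\lesssim\min(|\Delta u_l|,|\Delta u_l|^2)\le|\Delta u_l|^{3/2}$ entrywise. Its entrywise $\ell^{4/3}$ norm is therefore $\lesssim\eta'^{3/2}M^{3/4}$. Each column of $Mg_l$ is $\chi_iNw$, with $w$ as above and an independent matrix $N$ satisfying $\|N\|_2\lesssim1$. The $\ell^4$ norm of $Nw$ has conditional mean $\lesssim M^{1/4}$ and is $\|N\|_2$-Lipschitz in $w$, so $\|g_l\|_{\ell^4}\lesssim M^{-3/4}$. By H\"older's inequality,
\[
\langle g_l,\Delta h_l\rangle=\langle D_l,\Delta u_l\rangle+\langle g_l,\omega_l\rangle=\langle g_{l-1},\Delta h_{l-1}\rangle-\eta'E_l+O(\eta'^{3/2}).
\]
As $\Delta h_0=0$, we obtain $-\langle g_l,\Delta h_l\rangle\asymp\eta'$ for small $\eta'$. This gives $\|\Delta h_l\|\asymp\eta'\sqrt M$. For $l=L-1$ the pairing equals $W_L\Delta h_{L-1}\chi$, so $\|W_L\Delta h_{L-1}\|\asymp\eta'$ as well.

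\subsection{Extension to other losses, biases and the Gauss--Newton method}
\label{sec:other}

\noindent{\bf Several outputs and cross-entropy:}
For a fixed number $C\ge2$ of outputs, let $\delta_{l,i}$ have one column per output, and let $D_l$ have columns $\delta_{l,i}\chi_i$. Since $f\to0$, the error tends to $\chi_\infty=\nabla_f\mathcal L|_{f=0}\in\R^{C\times n}$, and Assumption \ref{ass} becomes $\tr(\chi_\infty T_l\chi_\infty^\top)>0$. In Lemma \ref{lem:init}, take $v\in\R^{n\times C}$ and read $\delta_l\diag(v)$ as the matrix with columns $\delta_{l,i}v_i$, where $v_i^\top$ is row $i$ of $v$. The same proof gives Eq.~(\ref{eq:limit}) with a trace on the right, and Lemma \ref{lem:step} is unchanged.

For cross-entropy, K-FAC uses $B_l=\sum_i\delta_{l,i}\Lambda_i\delta_{l,i}^\top/n$, where the softmax covariance $\Lambda_i$ tends to $I/C-\one\one^\top/C^2\ne0$. Taking $a=\one^\top$ and $v$ with one nonzero row in Eq.~(\ref{eq:limit}) shows that $M^{2b_L-1}\delta_{l,i}^\top\delta_{l,i}$ tends to a multiple of $I$ for $l<L$, while $\delta_{L,i}=I$. Hence $\tr B_l\asymp\|\delta_l\|^2$. All ranks are at most $nC$, so the exponents are the same.

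\medskip
\noindent{\bf Trained biases:}
A hidden bias is a weight matrix with the fixed input $\one^\top$, a case included in Eq.~(\ref{eq:limit}). If its limiting gradient is nonzero, Eq.~(\ref{eq:chain}) applies with $m_{l-1}$ replaced by $1$ and gives the exponents of the input layer. Its term is then added to the sums in Eq.~(\ref{eq:output}).

\medskip
\noindent{\bf Gauss--Newton method:}
The layer-wise version in \citet{ishikawa2024} has $\mathcal P_l=M^{-c_l}(H_l+\rho_lI)^{-1}$ with $H_l=\sum_i\operatorname{vec}(G_l^{(i)})\operatorname{vec}(G_l^{(i)})^\top$. This matrix has rank at most $n$ and the same trace as in per-sample Shampoo. The argument of Section \ref{sec:second} gives the same $b_l$, the damping $\rho_l\asymp m_{l-1}/m_l$, and $c_l=0$.

\end{document}
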